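# Best Arm Identification in Linked Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification in linked bandits when the agent keeps only $M$ bits between plays. A play can report on many arms, but this helps only if the agent can remember the reports. For arbitrary means at most $1/4$, we determine the optimal number of plays up to universal constants, once $M$ and $\log(1/\delta)$ exceed polylogarithmic thresholds. For a weak peak of height $s$ above a flat background $b$, we also find the exact leading constant. It is a staircase function of the memory: the optimal speed is proportional to $1-(1-b)^k$, where $k$ is the integer part of $M/\log_2(1/s)$. The matching lower bound comes from a discrete maximum principle for martingales that take few values. Our algorithms use a fixed arm order, and our lower bounds allow reordering.

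## 1. Introduction

In best arm identification, an agent samples $n$ arms in order to find the one with the highest mean. Gupta (2018) introduced *linked* bandits, in which one play samples a list of Bernoulli arms up to the first positive reward. When the means are small, a play reaches many arms, and far fewer plays are needed than in standard bandits. Gupta's algorithms obtain this gain by keeping counts for all $n$ arms.

The model comes from single-photon 3D sensing. Arms are time bins, a play is a laser pulse, and the counts form a histogram. In a sensor array, storing a histogram for every pixel is a major cost, and several designs avoid it (Ingle and Maier, 2023; Sadekar et al., 2026). It is therefore natural to ask how many pulses a pixel with $M$ bits needs, under the best possible gating and the best possible use of those bits.

We give two answers. Write $\mu^*$ for the highest mean, $\Delta_i$ for the gaps, $\Delta$ for the smallest gap, and $\delta$ for the error probability. The first answer is that the play complexity is of order $H_M\log(1/\delta)$, where

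$$
H_M=\frac{\mu^*}{\Delta^2}+\sum_{i\ne i^*}\frac{\mu_i}{\Delta_i^2}\left(\mu^*+\frac{\log_2(2\mu^*/\Delta_i)}{M}\right). \tag{1}
$$

The lower bound holds for all $M$, all $\delta\le0.1$ and all instances with $\mu^*\le1/4$ (Theorem 5.1). One algorithm matches it when $M$ and $\log(1/\delta)$ are at least polylogarithmic (Theorem 4.1).

The second answer concerns the usual sensing model, in which one arm has mean $b+s$ and the rest have mean $b$. As $s\to0$ and then $n\to\infty$, the optimal number of plays is

$$
(1+o(1))\,\frac{2b^2(1-b)}{1-(1-b)^k}\cdot\frac{n\log(1/\delta)}{s^2}
\qquad\text{whenever}\quad s^{-k}\ll2^M\ll s^{-(k+1)}, \tag{2}
$$

for an integer $k\ge1$ (Corollary 5.6). Thus memory is useful only in whole counters of $\log_2(1/s)$ bits. To leading order, no encoding gains anything from a leftover fraction of a counter.

## 2. Linked Bandits with Bounded Memory

### 2.1 Problem setting

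There are $n\ge2$ arms with means $\mu_i\in[0,1]$ and a unique best arm $i^*$. Put $\Delta_i=\mu^*-\mu_i$, $\Delta=\min_{i\ne i^*}\Delta_i$ and $\Phi=\sum_i\mu_i$. In play $t$, the environment draws independent rewards $x_{ti}\sim\mathrm{Ber}(\mu_i)$. The agent selects a set of arms. These are *sampled* in increasing order until one returns 1 or the set is exhausted.

An **$M$-bit policy** has a state $Z_t\in\{0,1\}^M$, with $Z_0$ fixed. It selects play $t$ from $(t,Z_{t-1})$. It then computes $Z_t$ from these, the selected set and the feedback. Both steps may use fresh random bits, but random bits to be reused must be stored. The clock and computation are free. Some states are final: they name an output arm and are never left. The number of plays until the output is $T$.

We consider two problems.

* **Fixed confidence.** As in Gupta's `LinkedEGE`, the policy is given a lower bound $\Delta_0$ on the gap. It is *$\delta$-correct* if it outputs $i^*$ with probability at least $1-\delta$ on every instance with $\Delta\ge\Delta_0$. Its cost is $\mathbb E T$.
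* **Peak model.** One arm has mean $b+s$ and the others have mean $b$, with $b$ and $s$ known. Let $N^*$ be the least $N$ for which some $M$-bit policy outputs the peak within $N$ plays with probability at least $1-\delta$, wherever the peak is.

Unmarked logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise. We write $\mathrm{kl}$ for Bernoulli relative entropy and $h$ for binary entropy, and use

$$
x\log(1/y)-h(x)\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}. \tag{3}
$$

### 2.2 Interpreting the complexity

Ruling out arm $i$ takes about $\mu^*/\Delta_i^2$ samples per unit of $\log(1/\delta)$. The three parts of (1) reflect three limits on collecting them.

1. A play samples a given arm at most once.
2. A play contains at most one positive reward.
3. An arm under test occupies about $(\mu_i/\mu^*)\log(2\mu^*/\Delta_i)$ bits. The logarithm is the length of a counter. The factor $\mu_i/\mu^*$ appears because faint arms can share one.

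For the peak model, put

$$
\kappa=\mathrm{kl}(b,b+s)\sim\frac{s^2}{2b(1-b)},\qquad f(k)=\frac{1-(1-b)^k}{b}.
$$

Here $f(k)$ is the expected number of samples in a play of $k$ background arms.

## 3. Sampling strategies

### 3.1 Comparison with standard bandits

A standard bandit returns one sample at a time, so the agent loses little by attending to one arm at a time. A linked bandit can return about $1/b$ samples per play, each from a different arm. To use them, the agent must keep many tests open at once. We begin with the direct way of doing so.

### 3.2 Window sampling algorithm

The following policy runs Wald's (1945) sequential test on $k$ arms at a time. Its parameters are $\eta,\tau,Q>0$ and a rounding grid.

> **Algorithm 1: `WindowSampling`**
>
> All arms start live, with score 0. Put $m=\lceil\tau/\kappa\rceil$ and repeat the following phase.
>
> 1. Play the first $k$ live arms (all of them, if fewer remain) $m$ times. Count each arm's positive rewards modulo $\lceil Q/s\rceil$.
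> 2. Recover the $r$th count $X_r$ as the integer in its residue class nearest to $mb(1-b)^{r-1}$. That arm was sampled $m-X_1-\dots-X_{r-1}$ times.
> 3. Add to each score the phase's log-likelihood ratio of $b+s$ against $b$, rounded to the grid.
> 4. Drop arms with score at most $\log\delta-2\eta$. Output an arm if its score is at least $2\log n+\eta$.

**Theorem 3.1.** *Fix $b,\delta\in(0,1)$ and an integer $k\ge1$. If $M=M(s)$ satisfies $2^Ms^k\to\infty$, then*

$$
\limsup_{n\to\infty}\ \limsup_{s\to0}\ \frac{\kappa N^*}{n\log(1/\delta)}\le\frac1{f(k)}.
$$

*Proof.* Fix $\eta>0$ and run the algorithm for $N=\lceil n(\log(1/\delta)/f(k)+10\eta)/\kappa\rceil$ plays. We choose $n$ large, then $\tau\le\eta$ small, then $Q$ large and the grid fine, and finally let $s\to0$. An event is *negligible* if these choices make its probability arbitrarily small.

*Memory.* The number of phases stays bounded as $s\to0$. Each count has mean $mb(1-b)^{r-1}+O(1/s)$ and standard deviation $O(1/s)$. A mistake in step 2 is therefore negligible, and we analyze the algorithm with the true counts. Choose the grid so that each score's total rounding error is at most $\eta$. The live set and its scores range over a fixed finite set, so the policy has $O(s^{-k})$ states.

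*Errors.* Give each arm its own infinite sequence of samples, and let $\lambda_i(t)$ be the exact log-likelihood ratio of the first $t$. By the maximal inequality for nonnegative martingales, the peak is dropped with probability at most $\delta e^{-\eta}$. By the same inequality, some background arm is output with probability at most $1/n$.

*Time.* For a background arm, let $\sigma_i$ be the first $t$ with $\lambda_i(t)\le\log\delta-4\eta$. For the peak, let it be the first $t$ with $\lambda_i(t)\ge2\log n+3\eta$.

By the functional central limit theorem, $\lambda_i(\lfloor x/\kappa\rfloor)$ converges to a Brownian motion with variance 2 and drift $-1$, or drift $+1$ for the peak. So the $\kappa\sigma_i$ converge to independent passage times with finite variances. Their means are $\log(1/\delta)+4\eta$ for background arms and $2\log n+3\eta$ for the peak. Outside a negligible event,

$$
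\kappa\sum_i\sigma_i\le n(\log(1/\delta)+5\eta),\qquad \kappa\max_i\sigma_i\le\eta n/k,
$$

and no $\lambda_i$ moves by more than $\eta$ in the $m$ samples after $\sigma_i$. Arm $i$ then receives at most $\sigma_i+m$ samples. The total is at most $n(\log(1/\delta)+7\eta)/\kappa$.

A play of $k$ arms yields at most $k$ samples, with conditional mean $f(k)-O(s)$. By the martingale law of large numbers, the number of such plays is at most $(1+o(1))/f(k)$ times this total, outside a negligible event. Every other play samples one of the last $k-1$ live arms, so there are at most $2\eta n/\kappa$ of those.

The algorithm therefore finishes within $N$ plays outside a negligible event, and its failure probability is below $\delta$. Let $\eta\to0$. ∎

### 3.3 Subroutine for sampling a set

For arbitrary means we use a version of Gupta's `SuffixSample` that stores only a pointer.

> **function `Sweep`$(S)$**
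>
> Play $S$. If arm $i$ returns 1, repeat with the arms of $S$ after $i$. Stop when no arm returns 1.

One call, which we term a *round*, samples each arm of $S$ exactly once. It costs at most one play plus the number of positive rewards.

Until the end of Section 4, assume $\delta\le0.1$ and set

$$
L=\left\lceil C\log\frac{n\log(1/\delta)}{\Delta_0}\right\rceil,\qquad \Lambda=\left\lceil C(\log(1/\delta)+L^6)\right\rceil,\qquad M\ge CL^4.
$$

Then $H_M\le3n/\Delta_0^2$. We choose the constant in $L$ last, so that $2^L\ge C\Lambda n/\Delta_0^2$. Budgets $B$ will be powers of two not exceeding $2^L$.

### 3.4 Finding a candidate: using `Sweep`

The next procedure may waste logarithmic factors. It keeps buffers $0,1,\dots,L$, each holding up to $k=\lfloor M/(CL^2)\rfloor$ distinct arms. It also keeps the highest lower confidence limit $\ell$ seen so far, and the arm that attained it, called the *champion*. All this fits in $M/2$ bits.

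> **Algorithm 2: `Find`$(B)$**
>
> For each $u\in\{2,4,\dots,2^L\}$, empty the buffers and spend at most $B/L$ plays on stages $R=0,1,\dots$ as follows.
>
> 1. Run $u$ rounds on all arms. Insert an arm into buffer 0 each time it returns 1.
> 2. Whenever a buffer $r$ fills, pause and *flush* it. Run $2^r$ rounds on its arms, form the intervals $\hat\mu_i\pm C(\sqrt{\hat\mu_iL2^{-r}}+L2^{-r})$, and update $\ell$. Discard arms whose upper limit is below $\ell$. Move the others one at a time to buffer $r+1$, or discard them if $r=R$.
> 3. End the stage by flushing buffers $0,\dots,R$ in order.
>
> Return the champion.

**Lemma 3.2.** *If $B\ge CL^6H_M$, then `Find` returns $i^*$ with probability at least $0.99$.*

*Proof.* At most $nB\le4^L$ intervals are formed. By Chernoff bounds, with probability $0.999$ all contain their means, and those from buffer $r$ have length at most $w_r=C(\sqrt{\mu^*L2^{-r}}+L2^{-r})$. Consider a value $u\in[10L/\mu^*,20L/\mu^*]$. With probability $0.999$, arm $i^*$ is inserted in every stage for this $u$. We count costs only until one of these two events fails.

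After stage $R$ we have $\ell\ge\mu^*-w_R$. Once $w_R<\Delta$, the champion is $i^*$ and remains so. This happens with $2^R\le CL\mu^*/\Delta^2$.

In stage $R$, arm $i$ is discarded at any buffer $r<R$ with $2w_r<\Delta_i$. So one insertion of $i$ leads to at most $CL\mu^*/\Delta_i^2$ samples, where we read $\Delta_{i^*}$ as $\Delta$. The flushes of one stage thus take at most $CL^2\mu_i/\Delta_i^2$ samples of arm $i$ in expectation.

A sample in a full buffer accounts for at most $\mu_i+1/k$ expected plays. Partial buffers add at most $2^{R+1}$ rounds, and step 1 costs $u(1+\Phi)\le CLH_M$ expected plays. A stage therefore costs at most $CL^4H_M$ in expectation. At most $L+1$ stages are needed, and Markov's inequality finishes the proof. ∎

## 4. Verification with short counters: using `Sweep`

We now verify the candidate at high confidence, following the explore-then-verify scheme of Karnin (2016). To match (1), we cannot afford to store an arm's index or its full count. We therefore name groups of arms by short hash prefixes and use the reflected counters of Page (1954). The *mass* $\mu(v)$ of a group $v$ is the sum of its means.

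> **Algorithm 3: `Verify`$(\hat\imath,B)$**
>
> 1. Play $\hat\imath$ alone $B$ times, obtaining $X$ ones. Put $\theta=(X-2\sqrt{X\Lambda})/B$, and reject if $\theta\le0$. Let $R$ be the largest integer with $\Lambda4^R/\theta\le B$, and reject if $R<3$.
> 2. Run $\lceil1/\theta\rceil$ rounds on all arms. Let $K$ be the least power of two exceeding the number of ones.
> 3. Hash each arm other than $\hat\imath$ to one of $K$ *cells* and a string of $10L$ bits. Independently, hash each cell to a starting round in $\{1,\dots,B\}$. Both hashes are uniform and $10L$-wise independent. A *node* of depth $d$ consists of the arms of a cell with a given $d$-bit prefix. Its *precision* is $r=\min\{R,3+\lfloor d/4\rfloor\}$.
> 4. From its starting round, each cell runs the two steps below. All cells share each `Sweep`. A cell's age is counted in *epochs* of $\lceil\Lambda/\theta\rceil$ rounds.
>    * **Plan.** Starting at the root, examine nodes one at a time, for $\lceil CL4^r/\theta\rceil$ rounds each. Make a node a *leaf* if its empirical mass is at most $(1-4\cdot2^{-r})\theta$. Otherwise examine its two children, or reject if it has depth $10L$.
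>    * **Certify.** At the next epoch boundary, start all the leaves together. Each runs $\Lambda$ trials of $\lceil4^r/\theta\rceil$ rounds. Its counter $Y$ starts at 0, increases with each positive reward in the leaf, and becomes $(Y-4^r+2^r)_+$ after each trial. Reject if finally $Y>\Lambda2^r/2$. Otherwise erase the leaf.
> 5. Accept when all cells have finished. Reject if $8B$ plays have been used, or if the code length defined below would exceed $M/2$.

**Storing the state.** The hashes are random polynomials over binary fields and take $O(L^2)$ bits. The other global variables, including the round number, take $O(L)$ bits. Together they determine the age of every cell.

An unfinished cell has a prefix-free record. During planning, this lists its nodes, a count and a timer. Afterwards, it lists the epoch at which certification starts, and the prefix and counter of each remaining leaf. An integer $Y$ takes $O(\log(Y+2))$ bits.

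Assign a code length to each started cell of age $x$ epochs. It is $2(x+2)^{-2}$ if the cell has finished. Otherwise it is $2\log_2(x+2)$ plus the length of the record. Since $2^{-2y}+y\le1$ for $0\le y\le1/4$, these lengths satisfy Kraft's inequality for each cell. Hence at most $2^{M/2}$ joint states have total length at most $M/2$, and `Verify` fits in $M$ bits.

The full algorithm, `LinkedVerify`, starts with $B=2$. It computes $\hat\imath=\texttt{Find}(B)$ and outputs $\hat\imath$ if `Verify`$(\hat\imath,B)$ accepts. Otherwise it replaces $B$ by $\min\{2B,2^L\}$ and repeats.

### 4.1 Play complexity analysis

**Theorem 4.1.** *For $\delta\le0.1$ and $M\ge CL^4$, `LinkedVerify` is a $\delta$-correct $M$-bit policy. On every instance with $\Delta\ge\Delta_0$,*

$$
\mathbb ET\le C\,H_M\,\big(\log(1/\delta)+L^6\big).
$$

*Proof.* We use a standard moment bound. If $U_j\in[0,a]$ are $q$-wise independent with total mean $\nu$, then

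$$
\mathbb P\Big\{\sum_jU_j>2(\nu+qa)\Big\}\le2^{-q}. \tag{4}
$$

To see this, expand the $q$th power of the sum. Each successive index is either new or one of fewer than $q$ earlier indices, so the $q$th moment is at most $(\nu+qa)^q$.

*A wrong candidate is rejected.* The Chernoff bound $\mathbb P\{X\ge x\}\le\exp(-(x-\mathbb EX)^2/2x)$, for $x\ge\mathbb EX$, gives $\theta\le\mu_{\hat\imath}$ except with probability $e^{-2\Lambda}$. If $\hat\imath\ne i^*$, the leaf containing $i^*$ then has mass at least $\theta$. Its certification uses fresh samples, whose total has mean at least $\Lambda4^r$. Acceptance requires this total to be at most $\Lambda(4^r-2^r/2)$, which has probability at most $e^{-\Lambda/8}$.

*The right candidate is accepted.* Let $\hat\imath=i^*$ and $B\ge C\Lambda H_M$. We follow the run without the two limits in step 5, and show that it respects them. For suitable constants, each of the fewer than twenty events used below fails with probability at most $0.01$.

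Chernoff and Chebyshev bounds give

$$
\mu^*-\Delta/2\le\theta\le\mu^*,\qquad c\Phi/\theta\le K\le C\Phi/\theta .
$$

Hence $g_i=1-\mu_i/\theta\ge\Delta_i/(2\mu^*)\ge10\cdot2^{-R}$ for all $i\ne i^*$.

Call a node *heavy* if its mass is at least $(1-5\cdot2^{-r})\theta$, which is at least $3\theta/8$. Let $\mathcal V$ consist of the roots and the children of heavy nodes. By (4), all cells have mass at most $CL\theta$. By a union bound, all hash strings are distinct. So no node of depth $10L$ is heavy, and each cell has at most $CL^2$ nodes in $\mathcal V$. By Chernoff bounds, planning splits only heavy nodes, and every leaf has mass at most $(1-3\cdot2^{-r})\theta$.

We next bound the total size of $\mathcal V$. The number of heavy nodes of depth $d$ is at most

$$
\sum_{i\ne i^*}\frac{3\mu_i}{\theta}\,\mathbf 1\{\text{the depth-}d\text{ node of }i\text{ is heavy}\}.
$$

Suppose $g_i\ge10\cdot2^{-r}$. Then the node of $i$ is heavy only if its other arms have mass at least $5\cdot2^{-r}\theta$. Their expected mass is at most $\Phi/(K2^d)\le C\theta2^{-d}$, so this has probability at most $C2^{-3d/4}$. These probabilities are summable against $(d+1)4^r$, because $4^r\le64\cdot2^{d/2}$. At the remaining depths, $r<R$ and $2^r<10/g_i$. Summing over depths gives

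$$
\mathbb E\sum_{v\in\mathcal V}4^{r(v)}\le CK+C\sum_{i\ne i^*}\frac{\mu_i}{\theta g_i^2}\le CH_M, \tag{5}
$$

$$
\mathbb E\sum_{v\in\mathcal V}(d(v)+1)4^{r(v)}\le CK+C\sum_{i\ne i^*}\frac{\mu_i\log(2/g_i)}{\theta g_i^2}\le C\theta MH_M. \tag{6}
$$

In one trial, the count $X'$ of a leaf has mean at most $4^r-2\cdot2^r$. Hence $\mathbb E\exp(2^{-r}(X'-4^r+2^r))\le1$. After any trial, $Y$ has the law of the running maximum of the unreflected walk, so $\mathbb P\{Y>y\}\le\exp(-y2^{-r})$. By a union bound, no leaf rejects. Also, the counter has mean $O(4^r)$ at all times, so its expected length is $O(r)$.

A cell whose highest precision is $r$ finishes within $4\Lambda4^r/\theta\le4B$ rounds. Step 4 therefore takes at most $5B$ rounds. By (5), the expected number of ones in step 4 is at most $C\Lambda H_M$, and the same bound covers the plays of step 2. By Markov's inequality these add at most $B$ plays. So the play limit is respected.

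It remains to check the memory. Let $\ell_j(t)$ be the largest code length of cell $j$ during its $t$th round, and 0 for $t\le0$. Then $\ell_j(t)\le CL^3$. We bound $\sum_{j,t}\ell_j(t)$ in three parts.

* Examining a node contributes at most $CL^4\,4^r/\theta$.
* Storing and certifying a leaf contributes at most $C\Lambda(d+1)4^r/\theta$ in expectation.
* The terms depending on a cell's age contribute at most $C\Lambda r4^r/\theta$, where $r$ is its highest precision.

By (6) and Markov's inequality, $\sum_{j,t}\ell_j(t)\le C\Lambda MH_M\le BM/8$.

Now fix the first hash and each arm's sequence of samples. This fixes the functions $\ell_j$, and leaves the starting rounds uniform and $10L$-wise independent. In any given round, the total code length is bounded by a sum of $10L$-wise independent terms. Each is at most $CL^3$, and their total mean is at most $M/8$. By (4) and a union bound over $5B$ rounds, the sum never exceeds $M/2$.

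*Conclusion.* With Lemma 3.2, each iteration with $B\ge C\Lambda H_M$ stops with probability at least $3/4$. An iteration uses at most $9B$ plays, so $\mathbb ET\le C\Lambda H_M$. The expected number of iterations is at most $L+2$. The error probability is therefore at most $2(L+2)e^{-\Lambda/8}\le\delta$. ∎

### 4.2 Comparison with unbounded memory

Once $M\ge\log_2(2\mu^*/\Delta)/\mu^*$, the memory term in (1) is dominated. Apart from the requirement $M\ge CL^4$, the memory needed for full speed does not grow with $n$.

For large $M$, the quantity $H_M$ is smaller by a factor $\mu^*$ than the rate $\Delta^{-2}+\sum_i\mu_i\Delta_i^{-2}$ of Gupta (2018). The gain comes from the small variance of rare rewards. The lower bound in that paper relies on Mannor and Tsitsiklis (2004), whose constants depend on a lower bound on the means, so it does not hold uniformly as the means tend to zero. The sum $\sum_i\mu_i\Delta_i^{-2}$ has another role in (1). Up to the counter lengths, it governs the product of plays and bits when memory is scarce.

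## 5. Lower Bounds for Linked Bandits with Bounded Memory

### 5.1 Arbitrary instances

**Theorem 5.1.** *Let $\delta\le0.1$, $\mu^*\le1/4$ and $\Delta\ge\Delta_0$. Every $\delta$-correct $M$-bit policy satisfies $\mathbb ET\ge c\,H_M\log(1/\delta)$.*

We first treat a single coin. Let $W_0,W_1,\dots$ be a finite-state chain in which $W_u$ is drawn from a kernel depending on $u$, $W_{u-1}$ and an input bit $X_u$. Assume that the chain is constant after some fixed time.

The inputs are independent of each other and of $W_0$. They have mean $r\in(0,1/2)$ under $P$ and mean $1/2$ under $P'$. The law of $W_0$ is the same under both. Let $D$ be the relative entropy of the final state's law under $P$ with respect to its law under $P'$. Put $\beta=1/2-r$ and

$$
I_\ell=\sum_uI(W_{u+\ell-1};X_u\mid W_{u-1}).
$$

Information and expectations are under $P$.

**Lemma 5.2.** $\displaystyle D\le\frac{C\beta^2}{r\log(1/\beta)}\sum_{1\le\ell\le1/\beta}I_\ell .$

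*Proof.* Fix $u$ and $W_{u-1}$. Let $Q_0,Q_1$ be the laws of $W_u$ for the two inputs, and put $\bar Q=rQ_1+(1-r)Q_0$ and $J=\sum(Q_1-Q_0)^2/(Q_0+Q_1)$. The relative entropy of this step is at most its chi-square divergence, which is $2\beta^2J$. Its information is at least

$$
r\,\mathrm{KL}(Q_1\|\bar Q)\ge r\sum\big(\sqrt{Q_1}-\sqrt{\bar Q}\big)^2\ge rJ/16 .
$$

The chain rule gives $D\le32\beta^2I_1/r$. This proves the lemma unless $\beta$ is below a small constant, which we now assume.

Put $\xi_u=(X_u-r)/(r(1-r))$. Then $|\xi_u|\le3$, and the likelihood ratio $dP'/dP$ of $X_u$ is $1+\beta\xi_u\in[1/2,3/2]$.

Let $F$ be the likelihood ratio $dP/dP'$ of the final state. Define

$$
F_u=\mathbb E_{P'}[F\mid W_u],\qquad y_u=\log(F_u/F_{u-1}).
$$

Jensen's inequality gives $\mathbb E\log F_0\le0$, so $D\le\sum_u\mathbb Ey_u$. Also $\mathbb E[(1+\beta\xi_u)e^{y_u}\mid W_{u-1}]=1$. With $\psi(y)=e^y-1-y$, this reads

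$$
\mathbb E[y_u\mid W_{u-1}]=-\mathbb E\big[\beta y_u\xi_u+(1+\beta\xi_u)\psi(y_u)\mid W_{u-1}\big]. \tag{7}
$$

Writing $V=\sum_u\mathbb E\psi(y_u)$, we obtain

$$
D\le-\beta\sum_u\mathbb E[y_u\xi_u]-V/2. \tag{8}
$$

Let $G_{u,\ell}=\mathbb E[\xi_u\mid W_{u-1},W_{u+\ell-1}]$. Pinsker's inequality gives $\sum_u\mathbb EG_{u,\ell}^2\le CI_\ell$.

Next we replace the $y_u$ by martingale differences. Let $\hat y_u$ be $y_u$ clipped to $[-1,1]$, and put $m_u=\hat y_u-\mathbb E[\hat y_u\mid W_{u-1}]$. We have $\hat y^2\le3\psi(y)$ and $|y-\hat y|\le\psi(y)$. In the first term on the right of (7), we may replace $\xi_u$ by $G_{u,1}$. Moreover, $\beta|y_uG_{u,1}|\le4\psi(y_u)+\beta^2G_{u,1}^2$. Therefore

$$
\sum_u\mathbb Em_u^2\le3V,\qquad\sum_u\mathbb E|y_u-m_u|\le C(V+\beta^2I_1). \tag{9}
$$

Fix $\ell$, and let $\bar y_u$ and $\bar m_u$ be the sums of $y_v$ and $m_v$ over $u\le v<u+\ell$. The martingale property gives $\mathbb E[m_u\xi_u]=\mathbb E[\bar m_u\xi_u]$. The sum $\bar y_u$ telescopes to a function of $(W_{u-1},W_{u+\ell-1})$, so $\mathbb E[\bar y_u\xi_u]=\mathbb E[\bar y_uG_{u,\ell}]$. Using (9) three times,

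$$
\Big|\sum_u\mathbb E[y_u\xi_u]-\sum_u\mathbb E[\bar m_uG_{u,\ell}]\Big|\le C\ell(V+\beta^2I_1).
$$

Orthogonality gives $\sum_u\mathbb E\bar m_u^2\le3\ell V$. By (8) and Cauchy–Schwarz,

$$
D\le C\beta\sqrt{\ell VI_\ell}+C\beta\ell(V+\beta^2I_1)-V/2 .
$$

For $\ell\le c/\beta$, maximizing over $V$ yields $D/\ell\le C\beta^2(I_\ell+\beta I_1)$. Summing over these $\ell$ proves the lemma. ∎

*Proof of Theorem 5.1.* Assume $\mathbb ET<\infty$. Put $N=\lceil10\,\mathbb ET\rceil$ and freeze the state after play $N$. Let $q=\mu^*+\Delta\le1/2$. For $j\ne i^*$, let $P_j$ be the instance with $\mu_j$ raised to $q$. Its best arm is $j$ and its gap is $\Delta$.

The policy outputs $i^*$ by play $N$ with probability at least $0.8$ on the given instance, and at most $\delta$ under $P_j$. Let $D_j$ be the relative entropy of the law of $Z_N$ with respect to its law under $P_j$. By (3),

$$
D_j\ge0.8\log(1/\delta)-\log2\ge\max\{1,\ 0.4\log(1/\delta)\}. \tag{10}
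$$

Let $t_j$ be the number of samples of arm $j$. The usual change of measure gives $D_j\le\mathbb E[t_j]\,\mathrm{kl}(\mu_j,q)\le8\,\mathbb E[t_j]\Delta_j^2/\mu^*$ (Kaufmann et al., 2016). As Gupta observed, $T\ge t_j$ and $\mathbb ET\ge\sum_j\mu_j\mathbb Et_j$. This gives the terms of (1) that do not involve $M$.

For the remaining term, put $\gamma=2q$ and write $x_{uj}=A_{uj}X_{uj}$, with independent $A_{uj}\sim\mathrm{Ber}(\gamma)$ and $X_{uj}\sim\mathrm{Ber}(\mu_j/\gamma)$. The array $A$ has the same law under every $P_j$ as on the given instance. Define

$$
\iota_j(t)=\sum_{u\le t}I(Z_t;X_{uj}\mid Z_{u-1},A).
$$

Independence across arms and the Markov property give

$$
\sum_j\iota_j(t)\le\sum_{u\le t}\big[H(Z_t\mid Z_{u-1},A)-H(Z_t\mid Z_u,A)\big]\le M\log2. \tag{11}
$$

Fix $j\ne i^*$ with $\mu_j>0$, and condition on $A$. Let $\tau_1<\tau_2<\cdots$ be the times $u$ with $A_{uj}=1$. Lemma 5.2 applies to the chain $W_i=Z_{\tau_{i+1}-1}$ with inputs $X_{\tau_ij}$, where

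$$
r=\mu_j/\gamma,\qquad\beta=(q-\mu_j)/\gamma .
$$

We average its conclusion over $A$. By convexity, the left side averages to at least $D_j$.

On the right, the information in $Z_t$ about $X_{uj}$ appears only if $A_{t+1,j}=1$. That information depends only on the first $t$ rows of $A$, so it is independent of this event. For each $u$, at most $1/\beta$ terms have $t\ge N$, and each equals the term for $t=N$. Hence

$$
\mathbb E_A\sum_{\ell\le1/\beta}I_\ell\le\gamma\sum_{t<N}\iota_j(t)+\iota_j(N)/\beta .
$$

By (3) and (10), $1\le D_j\le N\,\mathrm{kl}(\mu_j,q)\le4N\gamma\beta^2$, so $1/\beta\le4\gamma N$. Also $\gamma\beta^2/r\le4\Delta_j^2/\mu_j$ and $\log(1/\beta)\ge\frac12\log(2\mu^*/\Delta_j)$. Thus

$$
D_j\,\frac{\mu_j}{\Delta_j^2}\log\frac{2\mu^*}{\Delta_j}\le C\Big(\sum_{t<N}\iota_j(t)+4N\iota_j(N)\Big).
$$

By (11), the right sides sum over $j$ to at most $CNM$. Together with (10), this gives the memory term. ∎

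### 5.2 Weak peaks

Inequality (11) treats memory as divisible among arms and over time, so it cannot produce a staircase. For that we use a geometric argument.

**Theorem 5.3.** *Fix $b,\delta\in(0,1)$ and integers $1\le k<n$. If $2^Ms^{k+1}\to0$ as $s\to0$, then*

$$
\liminf_{s\to0}\ \kappa N^*f(k)\ge(n-1)\log(1/\delta)-\log(en).
$$

The first lemma says that a martingale with few values can seldom move in all directions. Its proof is a discrete form of the parabolic maximum principle of Krylov (1976) and Tso (1985).

**Lemma 5.4.** *Let $Z_0,\dots,Z_m$ be a Markov chain with fixed $Z_0$ and at most $2^M$ states. Let $y_t=y_t(Z_t)$ be a martingale in $\mathbb R^d$ with $y_0=0$ and $\mathbb E|y_m|\le R$. For $a>0$, call $(t,z)$* full *if*

$$
\mathbb E\big[\,|\langle e,y_{t+1}-y_t\rangle|\ \big|\ Z_t=z\big]\ge a\quad\text{for every unit vector }e.
$$

*The expected number $G$ of times $t<m$ at which $(t,Z_t)$ is full satisfies*

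$$
G^{d+1}\le2m\,2^M(4R/a)^d .
$$

*Proof.* Assume $G>0$ and put $\rho=G/(2R)$. Let $g_t(z)$ indicate that $(t,z)$ is full. For reachable states $z$ and vectors $|p|\le\rho$, define

$$
V_t(z)=\mathbb E\Big[\sum_{u=t}^{m-1}g_u(Z_u)-\rho|y_m|\ \Big|\ Z_t=z\Big],\qquad
\Psi_t(p)=\max_z\{V_t(z)-\langle p,y_t(z)\rangle\}.
$$

Then $\Psi_0(p)\ge G/2$ and $\Psi_m(p)\le0$. If $z$ attains the maximum at time $t$, the martingale property gives $\Psi_t(p)\le g_t(z)+\Psi_{t+1}(p)$.

So $\Psi_t(p)$ falls by at most 1 per step, and falls only when its maximizer is full. Every $p$ in the ball of radius $\rho$ therefore lies in at least $G/2$ of the sets

$$
S_{t,z}=\{p:\ V_t(z)-\langle p,y_t(z)\rangle>\Psi_{t+1}(p)\},\qquad(t,z)\text{ full}.
$$

Let $p,p'\in S_{t,z}$. Given $Z_t=z$, write $v=y_{t+1}-y_t$. The definition of $\Psi_{t+1}$ gives

$$
V_{t+1}(Z_{t+1})<V_t(z)+\min\{\langle p,v\rangle,\langle p',v\rangle\}.
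$$

The left side has conditional mean $V_t(z)-1$. The minimum has conditional mean $-\frac12\mathbb E|\langle p-p',v\rangle|\le-\frac a2|p-p'|$. Hence $|p-p'|<2/a$.

There are at most $m2^M$ sets $S_{t,z}$, each contained in a ball of radius $2/a$. Comparing volumes gives $(G/2)\rho^d\le m2^M(2/a)^d$. ∎

In the rest of this subsection, constants may depend on $n$ and $b$. Expectations refer to the instance $P$ in which every arm has mean $b$. Define $\xi_t\in\mathbb R^n$ by

$$
\xi_{tj}=\mathbf 1\{j\text{ is sampled in play }t\}\,\frac{x_{tj}-b}{\sqrt{b(1-b)}} .
$$

These vectors are bounded martingale differences. A sampled reward is independent of everything seen earlier in its play. So the conditional covariance of $\xi_t$ is diagonal, with the sampling probabilities as its entries.

Among any $k$ arms, the $r$th to appear in a play is sampled with probability at most $(1-b)^{r-1}$. Consequently, every orthogonal projection $\Pi$ of rank $k$ satisfies

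$$
\mathbb E\big[|\Pi\xi_t|^2\mid Z_{t-1}=z\big]\le f(k). \tag{12}
$$

**Lemma 5.5.** *Run an $M$-bit policy for $m$ plays from a fixed state, and let $S=\sum_{t\le m}\xi_t$. If $m\to\infty$ and $2^M=o(m^{(k+1)/2})$, then, uniformly over policies,*

$$
\mathbb E\,\big|\mathbb E[S\mid Z_m]\big|^2\le(f(k)+o(1))\,m .
$$

*Proof.* Put $y_m=\mathbb E[S\mid Z_m]$, $y_t=\mathbb E[y_m\mid Z_t]$ and $v_t=y_t-y_{t-1}$. By the Markov property, $y_t$ is a martingale. It has $y_0=0$ and $\mathbb E|y_m|^2\le nm$. Since $\mathbb E|y_m|^2=\mathbb E\langle y_m,S\rangle$,

$$
\mathbb E|y_m|^2=\sum_t\mathbb E\big[2\langle v_t,\xi_t\rangle-|v_t|^2\big]. \tag{13}
$$

Condition on $Z_{t-1}=z$, and call the resulting summand the *gain*. It is at most $\mathbb E|\xi_t|^2\le n$.

Let $\Gamma=\mathbb E[v_t\xi_t^{\top}\mid Z_{t-1}=z]$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Pi$ project onto its first $k$ left singular vectors. We have $2\langle\Pi v_t,\xi_t\rangle-|v_t|^2\le|\Pi\xi_t|^2$. By (12), the gain is at most

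$$
f(k)+2\operatorname{tr}((I-\Pi)\Gamma)\le f(k)+2n\sigma_{k+1}.
$$

Fix $\eta>0$ and suppose that the gain exceeds $f(k)+\eta$. Then $\sigma_{k+1}\ge\eta/2n$. Let $U$ be the matrix of the first $k+1$ left singular vectors. By Cauchy–Binet, some set $J$ of $k+1$ rows has $\det(U_J)^2\ge2^{-n}$. The singular values of $U_J$ are at most 1, so the smallest is at least $2^{-n/2}$. For every unit vector $e$ supported on $J$,

$$
C\,\mathbb E\big[|\langle e,v_t\rangle|\mid Z_{t-1}=z\big]\ge|\Gamma^\top e|\ge\sigma_{k+1}|U^\top e|\ge\frac{\eta\,2^{-n/2}}{2n}.
$$

Thus $(t-1,z)$ is full for the coordinates $J$ of the martingale, with $a$ depending only on $n,b,\eta$.

Apply Lemma 5.4 to each $J$, with $d=k+1$ and $R=\sqrt{nm}$. It gives $G^{k+2}=o(m^{k+2})$. So the expected number of steps with gain above $f(k)+\eta$ is $o(m)$. Substitute this in (13) and let $\eta\to0$. ∎

*Proof of Theorem 5.3.* Put $\beta=s/\sqrt{b(1-b)}$, so that $\kappa\sim\beta^2/2$. Take successful policies with $N=N^*$ plays. We may pass to a subsequence that attains the lower limit, and assume $\beta^2N\to x<\infty$.

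Let $P_j$ be the instance with the peak at $j$. Let $D_j$ be the relative entropy of the law of $Z_N$ under $P$ with respect to its law under $P_j$. Let $\pi_j$ be the probability of output $j$ under $P$. By (3) and concavity of $h$,

$$
\sum_jD_j\ge\sum_j\big[(1-\pi_j)\log(1/\delta)-h(\pi_j)\big]\ge(n-1)\log(1/\delta)-\log(en). \tag{14}
$$

Fix $\tau\in(0,1)$. Divide the plays into blocks of length $m=\lceil\tau/\beta^2\rceil$, padding the last with empty plays. Consider one block, conditioned on its initial state. The likelihood ratio $dP_j/dP$ of its first $t$ plays is $F_t=\prod_{u\le t}(1+\beta\xi_{uj})$.

For each fixed real $p$, the conditional $p$th moment of a factor is $1+O(\beta^2)$. So $\mathbb EF_t^p=O(1)$ for $t\le m$. Burkholder's inequality then gives $\|F_t-1\|_6=O(\sqrt\tau)$. By orthogonality,

$$
\|F_m-1-\beta S_j\|_2=\Big\|\sum_t\beta\xi_{tj}(F_{t-1}-1)\Big\|_2=O(\tau).
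$$

The likelihood ratio of the block's last state is $\bar F=\mathbb E[F_m\mid Z_m]$. For $w>0$,

$$
-\log w\le-(w-1)+\tfrac12(w-1)^2+(1-w)_+^3/w .
$$

The last term is convex in $w$. By Jensen and Cauchy–Schwarz, its mean at $w=\bar F$ is $O(\tau^{3/2})$. Hence

$$
\mathbb E[-\log\bar F]\le\tfrac12\beta^2\,\mathbb E\big(\mathbb E[S_j\mid Z_m]\big)^2+O(\tau^{3/2}).
$$

Sum over $j$ and apply Lemma 5.5. Then sum over blocks, using the chain rule for the states at block boundaries. This gives

$$
\limsup_{s\to0}\sum_jD_j\le\Big(\frac x\tau+1\Big)\Big(\frac{\tau f(k)}2+O(\tau^{3/2})\Big).
$$

As $\tau\to0$, the right side tends to $xf(k)/2=\lim\kappa Nf(k)$. Compare with (14). ∎

Theorems 3.1 and 5.3 together give (2).

**Corollary 5.6.** *Fix $b,\delta\in(0,1)$ and an integer $k\ge1$. Suppose $2^Ms^k\to\infty$ and $2^Ms^{k+1}\to0$ as $s\to0$. Then*

$$
\lim_{n\to\infty}\liminf_{s\to0}\frac{\kappa N^*}{n\log(1/\delta)}
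=\lim_{n\to\infty}\limsup_{s\to0}\frac{\kappa N^*}{n\log(1/\delta)}
=\frac{b}{1-(1-b)^k}.
$$

### 5.3 Unordered linked bandits

Neither lower bound uses the fixed order. The inequalities $T\ge t_j$, $\mathbb ET\ge\sum_j\mu_j\mathbb Et_j$ and (12) all hold when the agent may permute the selected arms. The memory term of Theorem 5.1 holds even if the agent sees all $n$ rewards in each play.

Both algorithms use the given order. Reordering therefore saves at most a constant factor wherever Theorems 4.1 and 5.1 match. In the limit of Corollary 5.6 it saves nothing.

## 6. Related work

Linked bandits and suffix sampling are due to Gupta (2018). The feedback is that of cascading bandits (Kveton et al., 2015). In that model, Zhong et al. (2020) study identification, and Vial et al. (2022) show that variance-aware methods are needed for optimal regret. These works do not limit memory. Streaming bandits (Assadi and Wang, 2020) limit the number of stored arms, and take one sample at a time.

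The closest lower bounds concern data streams. For fair coins with full feedback, Shamir (2014) shows that finding one coin of bias $s$ takes $\Omega(n/(Ms^2))$ steps, which is tight up to logarithms. Braverman, Garg and Woodruff (2020) prove that computing the majority of fair coin flips needs logarithmic memory, with extensions to many copies and to an OR of copies of a variant. The information measure in Section 5.1 and the bound (11) are theirs. Braverman, Garg and Zamir (2021) study the memory needed to detect a small bias in one coin.

Strong peaks correspond to the needle problem, studied by Lovett and Zhang (2023) and Braverman et al. (2024). Garg et al. (2026) treat general planted structures by measuring information under the null distribution, as we do. The first paragraph of the proof of Lemma 5.2 is an argument of this known kind; see also Kazemi and Jog (2026). Theorems 4.1 and 5.1 combine weak and strong gaps within one arbitrary instance, and give the joint dependence on confidence and counter length. We know of no earlier exact leading constant or staircase law for these search problems.

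Lemma 5.4 adapts the contact-set method from the theory of parabolic equations. Kuo and Trudinger (1998) give versions of that method for difference schemes. Our use of it is to bound the number of directions that a finite-state policy can track.

In single-photon sensing, Po et al. (2022) and Jorgensen and Johnson (2026) study adaptive gating. Ingle and Maier (2023) and Sadekar et al. (2026) design sensors that avoid storing full histograms. Our lower bounds apply to any such design whose operation fits the model of Section 2.

## 7. Discussion and future work

The results give a rule for sizing memory. For a weak peak, $k$ counters achieve a fraction $1-(1-b)^k$ of the speed approached as $k\to\infty$. At the outdoor background level $b=0.016$ reported by Po et al. (2022), the limiting formula gives 90% with 143 counters, however many bins there are.

Several questions remain. Theorems 4.1 and 5.1 match up to constants only when $M\ge CL^4$ and $\log(1/\delta)\ge L^6$. For larger $\delta$ they differ by a factor of at most $CL^6$. Even in standard bandits, that regime involves an extra entropy term (Aronow et al., 2026; Yao et al., 2026).

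Corollary 5.6 lets the signal vanish before the number of arms grows, and does not describe the transitions at $2^M\asymp s^{-k}$. Finally, our peak occupies a single bin. A pulse spread over several bins may allow counters to be shared in ways that a single-bin peak does not.
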